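# A SHORT CONVERGENCE PROOF FOR A VISCOSITY METHOD FOR VARIATIONAL INEQUALITIES AND MULTI-VALUED TYPE-ONE DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olona and Narain studied a viscosity method in real Hilbert spaces for finitely many inverse strongly monotone variational inequalities and finitely many demiclosed multi-valued type-one demicontractive mappings having a common solution. We give a short, self-contained proof of its strong convergence, using one recursive inequality and one subsequence. Their argument needs the leading averaging weight to stay uniformly above the demicontractivity constant. Our proof covers this case and also lets the gap tend to zero, provided that the viscosity parameter is of smaller order. An example shows that some such condition is needed, so that the literal wording of their theorem, which requires only a positive gap, must be corrected. An application to convex minimization is included.

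**2020 Mathematics Subject Classification:** 47H09, 47J20, 47J25.

**Keywords:** Viscosity method, variational inequality, multi-valued demicontractive mapping, strong convergence.

## 1. Introduction

Let $H$ be a real Hilbert space, $CB(H)$ the collection of its nonempty closed bounded subsets, and $\mathcal H$ the Hausdorff metric on $CB(H)$. For $S:H\to CB(H)$, write

$$F(S)=\{x: x\in Sx\},\qquad P_Sx=\{z\in Sx:\|x-z\|=d(x,Sx)\}.$$

We say that

(i) $S$ is *of type-one* if $\|u-v\|\le\mathcal H(Sx,Sy)$ whenever $x,y\in H$, $u\in P_Sx$ and $v\in P_Sy$;

(ii) $S$ is *demicontractive-type* with constant $k\in[0,1)$ (see [8]) if $F(S)\neq\emptyset$ and
$$\mathcal H^2(Sx,Sq)\le\|x-q\|^2+k\,d^2(x,Sx),\qquad x\in H,\ q\in F(S);$$

(iii) $I-S$ is *demiclosed at zero* if $v\in F(S)$ whenever $x_n$ converges weakly to $v$ and $d(x_n,Sx_n)\to0$.

Given a nonempty closed convex set $C\subset H$ and $f:H\to H$, the associated variational inequality has the solution set

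$$VI(C,f)=\{q\in C:\langle f(q),y-q\rangle\ge0\ \text{ for all }y\in C\}.$$

In 1967, Halpern [7] obtained strong convergence of a fixed point iteration by averaging each step with a fixed anchor. In 2000, Moudafi [11] replaced the anchor by a contraction, which gives the viscosity method. In 2012, Censor et al. [6] used products of projected steps to approximate, in the weak topology, a common solution of several variational inequalities.

In 2022, Olona and Narain [12] combined these constructions. For a contraction $g$, multi-valued mappings $S_1,\dots,S_m$ and operators $f_1,\dots,f_N$, they considered the iteration

$$\begin{cases}
w_n=\gamma_ng(x_n)+(1-\gamma_n)x_n,\\
u_n=\beta_{n,0}w_n+\sum_{i=1}^m\beta_{n,i}z_n^i,\qquad z_n^i\in P_{S_i}w_n,\\
x_{n+1}=P_C(I-\lambda f_N)\circ\cdots\circ P_C(I-\lambda f_1)u_n,
\end{cases}\tag{1.1}$$

where $x_1\in H$ and $P_C$ is the metric projection onto $C$. Their main result [12, Theorem 3.1] asserts strong convergence to a common solution. Its proof uses the subsequence lemma of Saejung and Yotkaew [13], which is a refinement of a lemma of Maingé [10]. It also uses a separate limiting estimate for each projected step, and the maximal monotonicity of the sum of $f_j$ and the normal cone operator of $C$.

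One hypothesis of that theorem needs attention. With $k$ the largest demicontractivity constant, the weights are assumed there to satisfy

$$\beta_{n,0}>k,\qquad k<a\le\beta_{n,i}\le b<1\quad(i=1,\dots,m).\tag{1.2}$$

The passage from (3.5) to (3.6) in [12] also requires

$$\liminf_{n\to\infty}\beta_{n,0}>k,\tag{1.3}$$

which holds if the bound $a\le\beta_{n,i}$ is understood to include $i=0$. Under (1.2) alone the assertion is false (Example 3.3). We therefore take (1.3) to be part of the intended theorem.

We know of no other published proof for (1.1). The closest general results concern sequences of single-valued strongly quasi-nonexpansive mappings, and are due to Aoyama et al. [2], Aoyama and Kohsaka [3], and Khatibzadeh and Mohebbi [9]. Aoyama [1] used such results to shorten related convergence proofs. To treat (1.1) in this way, one must choose selections of the $S_i$, identify the fixed point sets of the composite steps, and verify strong quasi-nonexpansiveness and demiclosedness for the resulting sequence of mappings. The convergence argument is then left inside the general theorem. For instance, [9, Theorem 2.3] again rests on the lemma of [13].

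We argue directly instead. All the residuals are collected in one number, which is divided by the viscosity parameter and kept in the recursion. This division is a known device; see, for example, the work of Yao et al. [16] on split feasibility problems. Our two lemmas are also classical. What this note contributes is the following.

(i) The proof is reduced to a single subsequence, which gives both the convergence and the fact that the limit is a solution. It needs no lemma of Maingé or Saejung–Yotkaew type, no division into cases, no maximal monotonicity, and no proof that the solution set is closed or convex.

(ii) The same proof gives more than the intended theorem. The uniform bounds in (1.2) and (1.3) are replaced by the weaker condition $\gamma_n=o\big((\beta_{n,0}-k)\beta_{n,i}\big)$ for $1\le i\le m$, and the limit is identified.

(iii) An example shows that $o$ cannot be replaced by $O$ in this condition.

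## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence. A mapping $f:H\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if

$$\langle f(x)-f(y),x-y\rangle\ge\alpha\|f(x)-f(y)\|^2,\qquad x,y\in H.$$

The main proof takes three textbook facts for granted. These are the Banach contraction principle, the existence of a weakly convergent subsequence in every bounded sequence, and the characterization of the projection onto a nonempty closed convex set $C$:

$$u=P_Cx\iff u\in C\ \text{ and }\ \langle x-u,y-u\rangle\le0\ \text{ for all }y\in C.\tag{2.1}$$

The first lemma records standard properties of the projected step (see [5]), and the second is a form of Xu's lemma [15]. We prove both.

**Lemma 2.1.** *Let $C\subset H$ be nonempty, closed and convex, let $f:H\to H$ be $\alpha$-inverse strongly monotone, and let $0<\lambda<2\alpha$. Put $T=P_C(I-\lambda f)$ and $c=1-\frac{\lambda}{2\alpha}>0$. Then*

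(i) *$\|Tx-q\|^2\le\|x-q\|^2-c\|x-Tx\|^2$ for all $x\in H$ and $q\in VI(C,f)$;*

(ii) *if $y_n\rightharpoonup v$ and $y_n-Ty_n\to0$, then $v\in VI(C,f)$.*

*Proof.* By (2.1), $VI(C,f)$ is the fixed point set of $T$. For $x,y\in H$, put $r=(x-Tx)-(y-Ty)$ and $s=f(x)-f(y)$, so that $Tx-Ty=x-y-r$. Adding (2.1) for $Tx$, tested at $Ty$, to (2.1) for $Ty$, tested at $Tx$, gives $\langle r-\lambda s,x-y-r\rangle\ge0$. Hence

$$\langle r,x-y-r\rangle\ge\lambda\big(\alpha\|s\|^2-\|s\|\|r\|\big)\ge-\frac{\lambda}{4\alpha}\|r\|^2,$$

that is,

$$2\langle r,x-y\rangle\ge(1+c)\|r\|^2.\tag{2.2}$$

For (i), take $y=q$, so that $r=x-Tx$, and expand $\|Tx-q\|^2=\|(x-q)-r\|^2$. For (ii), take $x=y_n$ and $y=v$. Then $r\to Tv-v$ and $x-y\rightharpoonup0$, so the left side of (2.2) tends to zero. Thus $Tv=v$. □

**Lemma 2.2.** *Let $\{a_n\}$ and $\{d_n\}$ be real sequences with $a_{n+1}\le(1-t_n)a_n+t_nd_n$, where $t_n\in(0,1)$ and $\sum t_n=\infty$. Then $\limsup a_n\le\limsup d_n$.*

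*Proof.* Take any real $\ell>\limsup d_n$. From some index $n_0$ on, we have $a_{n+1}-\ell\le(1-t_n)(a_n-\ell)$. Therefore $a_{n+1}-\ell\le(a_{n_0}-\ell)\prod_{j=n_0}^n(1-t_j)\to0$, and $\limsup a_n\le\ell$. □

## 3. Main Results

We now prove the convergence of (1.1), deduce the theorem of [12], and examine the condition on the weights. The nearest points $z_n^i$ may be chosen arbitrarily. They need to exist only at the points $w_n$, as the definition of the iteration requires.

**Theorem 3.1.** *Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. For $1\le i\le m$, let $S_i:H\to CB(H)$ be of type-one and demicontractive-type with constant $k_i\in[0,1)$, with $I-S_i$ demiclosed at zero. For $1\le j\le N$, let $f_j:H\to H$ be $\alpha_j$-inverse strongly monotone. Let $g:H\to H$ be a contraction with constant $\theta\in(0,1)$. Put $k=\max_ik_i$ and $\alpha=\min_j\alpha_j$, let $0<\lambda<2\alpha$, and assume that*

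$$\Omega:=\bigcap_{i=1}^mF(S_i)\cap\bigcap_{j=1}^NVI(C,f_j)\ne\emptyset.$$

*Let $\{x_n\}$ satisfy (1.1), where*

(C1) *$\beta_{n,i}\in(0,1)$, $\sum_{i=0}^m\beta_{n,i}=1$ and $\beta_{n,0}>k$;*

(C2) *$\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$;*

(C3) *$\dfrac{\gamma_n}{(\beta_{n,0}-k)\beta_{n,i}}\to0$ for $i=1,\dots,m$.*

*Then $\{x_n\}$ converges strongly to a point $p\in\Omega$, and*

$$\langle g(p)-p,q-p\rangle\le0\quad\text{for all }q\in\Omega.\tag{3.1}$$

*Proof.* Let $K$ be the closed convex hull of $\Omega$, and let $p\in K$ be the fixed point of the contraction $P_K\circ g$. By (2.1), $p$ satisfies (3.1).

Put $e_n^i=z_n^i-w_n$, $y_n^0=u_n$ and $y_n^j=P_C(I-\lambda f_j)y_n^{j-1}$. Thus $\|e_n^i\|=d(w_n,S_iw_n)$ and $y_n^N=x_{n+1}$. With $c=1-\frac\lambda{2\alpha}$, define

$$R_n=(\beta_{n,0}-k)\sum_{i=1}^m\beta_{n,i}\|e_n^i\|^2+c\sum_{j=1}^N\|y_n^j-y_n^{j-1}\|^2\ \ge0.$$

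**Step 1: the decrease from $w_n$ to $x_{n+1}$.** Let $q\in\Omega$. Since $q\in P_{S_i}q$, the assumptions on $S_i$ give

$$\|w_n+e_n^i-q\|^2\le\mathcal H^2(S_iw_n,S_iq)\le\|w_n-q\|^2+k\|e_n^i\|^2,$$

so $2\langle e_n^i,w_n-q\rangle\le(k-1)\|e_n^i\|^2$. Moreover, $u_n-w_n=\sum_{i=1}^m\beta_{n,i}e_n^i$, and the Cauchy–Schwarz inequality bounds the squared norm of this vector by $(1-\beta_{n,0})\sum_{i=1}^m\beta_{n,i}\|e_n^i\|^2$. Expanding the square, we obtain

$$\|u_n-q\|^2\le\|w_n-q\|^2-(\beta_{n,0}-k)\sum_{i=1}^m\beta_{n,i}\|e_n^i\|^2.$$

Every $f_j$ is $\alpha$-inverse strongly monotone, so $N$ applications of Lemma 2.1(i) yield

$$\|x_{n+1}-q\|^2\le\|w_n-q\|^2-R_n.\tag{3.2}$$

After $\|q\|^2$ is cancelled, both sides of (3.2) are continuous affine functions of $q$. Hence (3.2) holds for all $q\in K$, and in particular for $q=p$.

**Step 2: the recursion.** Put $t_n=(1-\theta)\gamma_n$ and $h=(g(p)-p)/(1-\theta)$. Then

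$$\|w_n-p-t_nh\|=\big\|\gamma_n\big(g(x_n)-g(p)\big)+(1-\gamma_n)(x_n-p)\big\|\le(1-t_n)\|x_n-p\|.\tag{3.3}$$

Consequently,

$$\|x_{n+1}-p\|\le\|w_n-p\|\le(1-t_n)\|x_n-p\|+t_n\|h\|,$$

and by induction $\|w_n-p\|\le\max\{\|x_1-p\|,\|h\|\}$ for all $n$. Squaring (3.3) gives

$$\|w_n-p\|^2\le(1-t_n)\|x_n-p\|^2+2t_n\langle h,w_n-p\rangle.$$

Together with (3.2), this shows that

$$\|x_{n+1}-p\|^2\le(1-t_n)\|x_n-p\|^2+t_nd_n,\qquad d_n:=2\langle h,w_n-p\rangle-\frac{R_n}{t_n}.\tag{3.4}$$

The sequence $\{d_n\}$ is bounded above, so Lemma 2.2 gives

$$0\le\limsup_{n\to\infty}\|x_n-p\|^2\le L:=\limsup_{n\to\infty}d_n<\infty.\tag{3.5}$$

**Step 3: the subsequence.** Choose a subsequence along which $d_n\to L$ and $w_n\rightharpoonup v$ for some $v\in H$. Since $L$ is finite, along this subsequence we have

$$R_n=t_n\big(2\langle h,w_n-p\rangle-d_n\big)=O(\gamma_n).$$

By (C2), (C3) and the definition of $R_n$, it follows that $e_n^i\to0$ and $y_n^j-y_n^{j-1}\to0$ along it, for all $i$ and $j$. Hence $y_n^0=w_n+\sum_{i=1}^m\beta_{n,i}e_n^i$, and then every $y_n^j$, converges weakly to $v$ along the subsequence. Demiclosedness gives $v\in F(S_i)$ for each $i$. Lemma 2.1(ii), applied to $y_n^{j-1}$, gives $v\in VI(C,f_j)$ for each $j$. Thus $v\in\Omega$.

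Since $d_n\le2\langle h,w_n-p\rangle$, we conclude from (3.1) that

$$L\le2\langle h,v-p\rangle\le0.$$

By (3.5), the whole sequence $\{x_n\}$ converges strongly to $p$. Finally, $w_n\to p$ by (3.3), so $p=v\in\Omega$. □

The theorem of Olona and Narain, understood with (1.3), follows at once.

**Corollary 3.2.** *The conclusion of Theorem 3.1 holds when* (C3) *is replaced by (1.2) and (1.3).*

*Proof.* The denominators in (C3) are bounded away from zero, and $\gamma_n\to0$. □

The next example is in the spirit of Suzuki's counterexample for the Halpern iteration [14]. It combines a near-reflection with oscillating parameters.

**Example 3.3.** Take $H=C=\mathbb R$, $m=N=1$, $f_1=0$, $\alpha_1=\lambda=1$, $g\equiv2$ and $S_1x=\{-2x\}$. The mapping $S_1$ is of type-one, and $I-S_1$ is demiclosed at zero. Since $4x^2=x^2+\frac13(3x)^2$, it is demicontractive-type with $k=\frac13$. Here $\Omega=\{0\}$.

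For $l\ge1$, put $s_l=\frac1{18l}$ and

$$\gamma_{2l-1}=6s_l,\qquad\gamma_{2l}=s_l,\qquad\beta_{n,0}=\frac{1+s_l}3,\qquad\beta_{n,1}=\frac{2-s_l}3\qquad(n=2l-1,\,2l).$$

Then (C1), (C2) and (1.2) hold, with $a=\frac12$ and $b=\frac23$. The quotient in (C3) is at most $36$.

For $n=2l-1$ and $n=2l$, the iteration reads $x_{n+1}=-(1-s_l)w_n$. If $x_{2l-1}\ge1$, then $w_{2l-1}\ge1+6s_l$, and

$$\begin{aligned}
x_{2l+1}&=(1-s_l)^3w_{2l-1}-2s_l(1-s_l)\\
&\ge(1-3s_l)(1+6s_l)-2s_l\\
&=1+s_l(1-18s_l)\ge1.
\end{aligned}$$

Starting from $x_1=1$, all odd-indexed iterates are therefore at least $1$, and $\{x_n\}$ does not converge to the point of $\Omega$. Thus [12, Theorem 3.1] fails under its literal hypotheses, and (C3) cannot be weakened to boundedness of the quotient.

**Remark 3.4.** The proof in [12] also uses the claim that $P_C(I-\lambda f)$ is firmly nonexpansive for every $\lambda\in(0,2\alpha)$. This fails for $C=H=\mathbb R$, $f=I$, $\alpha=1$ and $\lambda=\frac32$, where the mapping is $-\frac12I$. Lemma 2.1(i) takes the place of that claim and holds for the whole range of $\lambda$.

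## 4. Application to convex minimization problem

Let $\varphi:H\to\mathbb R$ be convex and Fréchet differentiable. The first-order optimality condition gives $VI(C,\nabla\varphi)=\operatorname{argmin}_C\varphi$. By the Baillon–Haddad theorem [4], if $\nabla\varphi$ is Lipschitz continuous on $H$ with constant $1/\alpha$, then it is $\alpha$-inverse strongly monotone. Theorem 3.1 therefore has the following consequence.

**Theorem 4.1.** *Let $H$, $C$, $S_1,\dots,S_m$ and $g$ be as in Theorem 3.1. For $1\le j\le N$, let $\varphi_j:H\to\mathbb R$ be convex and Fréchet differentiable with a $(1/\alpha_j)$-Lipschitz gradient. Assume that $0<\lambda<2\min_j\alpha_j$, that* (C1)–(C3) *hold, and that*

$$\Omega:=\bigcap_{i=1}^mF(S_i)\cap\bigcap_{j=1}^N\operatorname{argmin}_C\varphi_j\ne\emptyset.$$

*Then every sequence satisfying (1.1) with $f_j=\nabla\varphi_j$ converges strongly to a point $p\in\Omega$ for which (3.1) holds.*
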